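# Online KL-Regularized Reinforcement Learning: Minimax Rates at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret and sample complexity of KL-regularized reinforcement learning in an unknown episodic MDP. With $S$ states, $A$ actions, horizon $H$ and temperature $\lambda$, the minimax regret over $K$ episodes is
$$
\widetilde\Theta\Big(\min\Big\{HK,\ \frac{H^2K}{\lambda},\ \sqrt{SAH^3K},\ \frac{SAH^3}{\lambda}\Big\}\Big)
$$
for all $K$ and $\lambda$. Finding an $\varepsilon$-optimal policy takes $\widetilde\Theta\big(SAH^3/(\varepsilon(\varepsilon+\lambda))\big)$ episodes. This answers a question of Tiapkin et al. (2023) and improves the best previous online fast rate by a factor of $SH^2$. The upper bounds hold for every reference policy and need no simulator, coverage assumption or burn-in period. The main step is a second-order bound on the suboptimality of an optimistic softmax policy, with constants that do not depend on the horizon.

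## 1 Introduction

Many reinforcement learning systems maximize reward minus $\lambda$ times the KL divergence from a reference policy. A uniform reference gives maximum-entropy RL [HZAL18], and a pretrained reference gives the usual objective for fine-tuning language models [OWJ+22]. The penalty also changes the statistical problem, because a small error in the action values now causes only a quadratic loss.

Tiapkin et al. [TBC+23] showed that this effect survives the need to explore: $\widetilde O(\mathrm{poly}(S,A,H)/(\lambda\varepsilon))$ episodes suffice to find an $\varepsilon$-optimal policy. They asked for the optimal rate. The bound was later improved to $\widetilde O(S^2AH^5/(\lambda\varepsilon))$ [TBC+24]. Recently, Liu [Liu26] found the sharp rate for discounted MDPs with a generative model and left the online problem open.

**Our Contributions:** We settle the online problem for tabular episodic MDPs, up to logarithmic factors.

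- Optimistic soft value iteration has regret $\widetilde O(SAH^3/\lambda)$, with no additive term. The same run has regret $\widetilde O(\sqrt{SAH^3K}+SAH^2)$.
- A validation step returns an $\varepsilon$-optimal Markov policy, with high probability, after $\widetilde O\big(SAH^3/(\varepsilon(\varepsilon+\lambda))\big)$ episodes.
- We prove matching lower bounds for the uniform reference. Our fast regret bound has two logarithmic factors, and we show that one is necessary.
- The reference policy is always $H^2/\lambda$-optimal. In the discounted setting, this closes the window $H^2/\lambda\lesssim\varepsilon\lesssim H^3/\lambda$ left open in [Liu26].

**Our Techniques:** The upper bound has to avoid three losses.

- Bounding each step's loss by the squared error of the $Q$-function counts a late error up to $H$ times. We bound it by a *difference* of squared errors, which telescopes.
- What remains is a sum of products of value errors and Bellman residuals. To control it, we prove a law of total variance weighted by the squared value error. The potential in this proof is adapted from the Bellman-function proof of the Carleson embedding theorem [NT97].
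- The estimated values depend on the data, and a covering argument would cost a factor of $S$. We avoid this with the union bound over update schedules of Zhang, Chen, Lee and Du [ZCLD24], applied to squared normalized deviations.

**Related Work:** Regularized MDPs are developed in [NJG17, GSP19]. Zhao et al. [ZYX+25] used optimism to bound the regularized loss by squared Bellman errors. They obtained logarithmic regret under function approximation, with a bound that multiplies an eluder dimension by a log-covering number. Liu, Snyder and Wei [LSW26] give a second-order performance difference lemma for offline RL. For bandits, Ji et al. [JZZ+26] prove nearly matching regret bounds in both regimes, including a logarithmic lower bound.

The closest result for MDPs is [Liu26], which also uses a martingale argument to avoid summing worst-case errors over steps. Its fast rate relies on the $Q$-error being below the temperature at every state-action pair. An online learner cannot ensure this at states that are hard to reach.

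**Other related work:** Without regularization, the rate $\sqrt{SAH^3K}$ goes back to [AOM17, DMKV21], and [ZCLD24] removed the burn-in. Our algorithm is a soft version of the MVP algorithm [ZJD21, ZCLD24], and its guarantee recovers that rate as $\lambda\to0$. Our hard instances use the waiting state of [DMKV21].

## 2 Model

An episode starts at a state drawn from a fixed distribution and lasts $H$ steps. Taking action $a$ in state $s$ at step $h$ produces a reward and a next state $(R,s')$. Their joint law is unknown and depends on the *triple* $(h,s,a)$. We write $r_h$ for the mean reward, $P_h$ for the transition operator, and $D=SAH$ for the number of triples.

**Assumption 1.** Rewards are nonnegative. Starting from any triple and under any policy, their sum is at most $B$ almost surely.

Rewards in $[0,1]$ give $B=H$, which is the normalization used in the abstract and introduction.

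The learner knows $B$, a temperature $\lambda>0$ and a Markov reference policy $\pi^0$. The probabilities of $\pi^0$ may be arbitrarily small. A policy $\pi$, possibly history dependent, has value and suboptimality
$$
J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Big[R_h-\lambda\,\mathrm{KL}\big(\pi_h\,\|\,\pi^0_h(\cdot|s_h)\big)\Big],\qquad \mathrm{gap}(\pi)=\max_{\pi'}J(\pi')-J(\pi),
$$
where $\pi_h$ is its action distribution at step $h$.

**Performance Measures:** A learner that plays $\pi^1,\dots,\pi^K$ has regret $\mathrm{Reg}_K=\sum_k\mathrm{gap}(\pi^k)$. A policy is $\varepsilon$-optimal if its gap is at most $\varepsilon$.

**Soft Values:** A function $Q$ on triples determines a value function and a policy:
$$
V_h(s)=\lambda\log\sum_a\pi^0_h(a|s)e^{Q_h(s,a)/\lambda},\qquad \pi^Q_h(a|s)=\pi^0_h(a|s)e^{(Q_h(s,a)-V_h(s))/\lambda},\tag{1}
$$
with $V_{H+1}=0$. The map $Q\mapsto V$ is monotone, and $V_h(s)$ lies between the smallest and largest values of $Q_h(s,\cdot)$. At each state, every action distribution $p\ll\pi^0$ satisfies
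$$
\langle p,Q\rangle-\lambda\,\mathrm{KL}(p\|\pi^0)=V-\lambda\,\mathrm{KL}(p\|\pi^Q).\tag{2}
$$
Define $Q^*,V^*,\pi^*$ by (1) and $Q^*_h=r_h+P_hV^*_{h+1}$. Then $Q^*$ lies between zero and the unregularized optimal action value, so $0\le Q^*\le B$. Summing (2) along a trajectory shows that $\pi^*$ is optimal and that
$$
\mathrm{gap}(\pi)=\lambda\,\mathbb E^\pi\sum_h\mathrm{KL}\big(\pi_h\,\|\,\pi^*_h(\cdot|s_h)\big).\tag{3}
$$

**Example:** Take one step, two actions with means $1/2\pm\Delta$, and a uniform reference. The reference policy has gap $\lambda\log\cosh(\Delta/\lambda)\asymp\min\{\Delta,\Delta^2/\lambda\}$. An unresolved difference is thus charged linearly above the temperature and quadratically below it.

The same dependence holds over long horizons.

**Proposition 1.** Under Assumption 1, $\mathrm{gap}(\pi^0)\le\min\{B,B^2/\lambda\}$. In a $\gamma$-discounted MDP with rewards in $[0,1]$, a stationary reference policy is $\frac{1}{\lambda(1-\gamma)^2}$-optimal from every state.

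All proofs are in the appendix.

## 3 Regret of Optimistic Soft Value Iteration

Split the visits to each triple into consecutive *batches* of sizes $1,2,4,\dots$. Given $K\ge1$ and $\delta\in(0,1)$, put
$$
\ell=\lfloor\log_2(K+1)\rfloor,\qquad L=\log(12DK/\delta).
$$
Each triple completes at most $\ell$ batches in $K$ episodes.

**Algorithm 1.** Before episode $k$, compute $Q^k_h$ and $V^k_h$ for $h=H,\dots,1$ as follows.

1. If $(h,s,a)$ has no complete batch, set $Q^k_h(s,a)=B$.
2. Otherwise, let $(R_i,s'_i)_{i\le n}$ be its last complete batch. Let $\hat\mu$ and $\hat\sigma^2$ be the mean and variance, normalized by $n$, of the numbers $R_i+V^k_{h+1}(s'_i)$. Set
$$
Q^k_h(s,a)=\min\Big\{B,\ \hat\mu+\hat\sigma\sqrt{45L/n}+90BL/n\Big\}.\tag{4}
$$
3. Obtain $V^k_h$ from (1).

Then play $\pi^k=\pi^{Q^k}$ for one episode.

**Theorem 1.** Suppose Assumption 1 holds, and let $\mathcal W=2300\,SAH\,\ell L$. With probability at least $1-\delta$, Algorithm 1 satisfies
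$$
\mathrm{Reg}_K\le\min\Big\{2B\sqrt{K\mathcal W}+8B\mathcal W,\ \ \frac{52B^2\mathcal W}{\lambda}\Big\}.
$$

Both bounds come from one quantity, the residual energy $W(Q)$ defined next. We show that it controls the gap of an optimistic policy and that $\sum_kW(Q^k)\le\mathcal W$.

### 3.1 Bounding the Gap by Bellman Residuals

Let $Q$ take values in $[0,B]$, and let $V$ be given by (1). For an outcome $(R,s')$ of the triple $(h,s,a)$, define
$$
\xi_h(s,a)=Q_h(s,a)-\mathbb E[R+V_{h+1}(s')],\qquad \sigma_h(s,a)^2=\mathrm{Var}[R+V_{h+1}(s')].
$$

**Definition 1 (Residual Energy).** Let $\omega(\xi,\sigma)=\min\{y\ge0:\ \xi\le\sigma y+2By^2\}$. The residual energy of $Q$ is
$$
W(Q)=\mathbb E^{\pi^Q}\sum_h\omega\big(\xi_h(s_h,a_h),\sigma_h(s_h,a_h)\big)^2.
$$

A residual as large as a Bernstein confidence width for $n$ samples has $\omega^2$ of order $1/n$, up to logarithms. Since $\xi\le B$, we always have $\omega^2\le1/2$.

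**Theorem 2.** If $Q^*\le Q\le B$ and $W=W(Q)$, then
$$
\mathrm{gap}(\pi^Q)\le\min\big\{B(2\sqrt W+8W),\ 52B^2W/\lambda\big\}.
$$

**Proof Sketch:** Let $f=Q-Q^*$ and $X=\mathbb E\sum_hf_h\xi_h^+$, where $\xi^+=\max\{\xi,0\}$. A telescoping argument gives $\lambda\,\mathrm{gap}\le X$. The weighted variance bound gives $\mathbb E\sum_hf_h^2\sigma_h^2\le48B^2X$. Cauchy–Schwarz then bounds $X$ in terms of $\sqrt{XW}$ and $W$, and we solve for $X$.

### 3.2 Best Policy Identification

Comparing Monte Carlo estimates of the iterates' values to accuracy $\varepsilon$ would cost order $\varepsilon^{-2}$ episodes. We compare their residual energies instead.

After running Algorithm 1, draw $m=\lceil\log_2(1/\delta)\rceil$ indices independently and uniformly from $\{1,\dots,K\}$. For each drawn index $k$, play $\pi^k$ for $K$ fresh episodes. At each triple $x=(h,s,a)$, let $n_x$ be the number of fresh visits. Let $\hat\mu_x$ and $\hat\sigma_x$ be the empirical mean and standard deviation of $R+V^k_{h+1}(s')$ over these visits. Return the candidate that minimizes
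$$
\widehat W_k=\frac1K\sum_{x:\,n_x>0}n_x\,\omega\big(Q^k(x)-\hat\mu_x,\hat\sigma_x\big)^2.
$$

**Theorem 3.** Let $0<\varepsilon<\min\{B,B^2/\lambda\}$, $0<\delta<1/3$, and $N=\frac{SAHB^2}{\varepsilon(\varepsilon+\lambda)}$. Take $K=\lceil CN\log^2(2N/\delta)\rceil$ for a sufficiently large absolute constant $C$. The procedure uses $(m+1)K$ episodes and returns an $\varepsilon$-optimal Markov policy with probability at least $1-3\delta$.

For larger $\varepsilon$, Proposition 1 shows that no episodes are needed.

### 3.3 Lower Bounds

In this subsection $S\ge4$, $A\ge2$, $H\ge3$, and rewards lie in $[0,1]$. Put
$$
u=H\sqrt{\min\{1,SAH/K\}}.
$$

**Theorem 4.** Let $\pi^0$ be uniform. There is an absolute constant $c>0$ such that the following hold for all $K\ge1$ and $\lambda>0$, even if the rewards are known.

(a) There is a prior on MDPs under which any policy $\hat\pi$ computed from at most $K$ episodes satisfies, with probability at least $1/7$,
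$$
\mathrm{gap}(\hat\pi)\ge c\min\{u^2/\lambda,\ \lambda+u/\log A\}.
$$

(b) For every learner there is an MDP on which
$$
\mathbb E\,\mathrm{Reg}_K\ge c\,\frac{SAH^3}{\lambda}\log\Big(1+\frac{K\min\{1,\lambda^2/H^2\}}{SAH}\Big).
$$

**Corollary 1.** For all $K$ and $\lambda$, the minimax expected regret is $\widetilde\Theta(K\min\{u,u^2/\lambda\})$. There is also an absolute constant $c'>0$ such that, when $\varepsilon(\varepsilon+\lambda)\le c'H^2/\log^2A$, finding an $\varepsilon$-optimal policy with probability $9/10$ takes
$$
\widetilde\Theta\Big(\frac{SAH^3}{\varepsilon(\varepsilon+\lambda)}\Big)
$$
episodes. Both statements hold for the uniform reference and for the worst-case reference.

## 4 Conclusion

Regularization replaces one factor of $1/\varepsilon$ in the minimax sample complexity of online RL by $1/(\varepsilon+\lambda)$. It leaves the dependence on $S$, $A$ and $H$ unchanged.

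For large $K$, one logarithmic factor separates Theorem 1 from Theorem 4(b). We have also not determined the rate when the transition kernel is the same at every step, because Lemma 3 uses independence between steps. Theorem 2 involves neither $S$ nor $A$, so it may help with that case and with function approximation.

## A Missing Proofs

Dividing the rewards and $\lambda$ by $B$ divides every gap by $B$. It does not change the algorithm's policies or the residual energy. We therefore take $B=1$ in Sections A.1–A.3 and in the episodic part of A.4.

### A.1 Proof of the Regret Bound (Theorem 1)

Generate the interaction from independent *tapes*, one for each triple. A tape is an i.i.d. sequence of outcomes, and the $j$-th visit to the triple reads its $j$-th entry. This does not change the law of the interaction. The $D\ell$ batches are then fixed, disjoint blocks of entries.

Consider $n$ i.i.d. variables in $[0,2]$ with mean $\mu$ and standard deviation $\sigma$, and empirical counterparts $\hat\mu$ and $\hat\sigma$. Their *deviation* is the least $\chi\ge0$ for which $\zeta=\sqrt{\chi/n}$ satisfies
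$$
|\hat\mu-\mu|\le\sigma\zeta+2\zeta^2,\qquad|\hat\sigma-\sigma|\le2\zeta.\tag{5}
$$
For a batch $b$ at step $h$ and a $[0,1]$-valued function $v$, let $\chi_b(v)$ be the deviation of the sample $R_i+v(s'_i)$. Put $\bar\chi_b=\max_{k\le K}\chi_b(V^k_{h+1})$.

**Optimism.** By Lemma 1, with probability at least $1-4D\ell e^{-L}\ge1-\delta/3$, every batch satisfies $\chi_b(V^*_{h+1})\le10L$. On this event we prove $Q^k\ge Q^*$ by backward induction.

Suppose that $g=V^k_{h+1}-V^*_{h+1}$ takes values in $[0,1]$. Triples at step $h$ with no complete batch have $Q^k_h=1\ge Q^*_h$. For any other triple, let $n$ be the size of its batch. Let $\hat\mu^*,\hat\sigma^*$ be the batch statistics of $R+V^*_{h+1}(s')$, and let $\hat g$ be the batch mean of $g(s')$.

The true residual of $Q^*$ is zero. Lemma 2 therefore gives, with $y=\sqrt{40L/n}$,
$$
Q^*_h(s,a)\le\hat\mu^*+\hat\sigma^*y+2y^2.
$$
We have $\hat\mu=\hat\mu^*+\hat g$. The triangle inequality for standard deviations and $g^2\le g$ give $\hat\sigma^*\le\hat\sigma+\sqrt{\hat g}$. Since $y\sqrt{\hat g}\le\hat g+y^2/4$,
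$$
Q^*_h(s,a)\le\hat\mu+\hat\sigma y+\tfrac94y^2\le\hat\mu+\hat\sigma\sqrt{45L/n}+90L/n.
$$
Together with $Q^*\le1$, this gives $Q^k_h\ge Q^*_h$, and hence $V^k_h\ge V^*_h$.

**Total energy.** Let $E_k\in[0,H/2]$ be the sum of $\omega^2$, computed for $Q^k$, along the trajectory of episode $k$. Its conditional mean given the earlier episodes is $W(Q^k)$.

Suppose a triple is visited while its batch $b$, of size $n$, is in use. By (4), $\omega(Q^k_h(s,a)-\hat\mu,\hat\sigma)\le\sqrt{45L/n}$. By Lemma 2, the visit contributes at most
$$
\Big(\sqrt{45L/n}+2\sqrt{\bar\chi_b/n}\Big)^2\le(90L+8\bar\chi_b)/n
$$
to $E_k$. The batch is in use for at most $2n$ visits. Only the first visit to a triple has no complete batch, and it contributes at most $1/2$. Lemma 3 now gives, with probability at least $1-\delta/3$,
$$
\sum_kE_k\le D/2+\sum_b(180L+16\bar\chi_b)\le D/2+1140D\ell L.
$$
By Lemma 4, outside a further event of probability at most $\delta/3$,
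$$
\sum_kW(Q^k)\le2\sum_kE_k+HL\le\mathcal W.\tag{6}
$$
Apply Theorem 2 to each episode and sum, using $\sum_k\sqrt{W(Q^k)}\le\sqrt{K\mathcal W}$. ∎

**Lemma 1.** The deviation satisfies $\mathbb P(\chi>10t)\le4e^{-t}$ for all $t>0$, and $\mathbb E e^{\chi/20}\le5$.

*Proof.* Put $x=\sqrt{t/n}$. If $x\ge1$, then (5) holds trivially with $\zeta=\sqrt{10}\,x$, so assume $x<1$.

We use Bernstein's inequality [BLM13] in the following form. An average of $n$ i.i.d. centered variables, with standard deviation $\tau$ and absolute value at most $M$, has absolute value at most $\sqrt2\tau x+Mx^2/3$ with probability at least $1-2e^{-t}$.

Call the sample $Y_1,\dots,Y_n$, and let $v=\frac1n\sum_i(Y_i-\mu)^2$. The summands of $v$ lie in $[0,4]$ and have variance at most $4\sigma^2$. Thus, with probability at least $1-4e^{-t}$,
$$
|\hat\mu-\mu|\le\sqrt2\sigma x+\tfrac23x^2,\qquad|v-\sigma^2|\le2\sqrt2\sigma x+\tfrac43x^2.
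$$
If $|\sqrt v-\sigma|>4x$, then $|v-\sigma^2|>4x\max\{4x,\sigma\}\ge3\sigma x+4x^2$, which contradicts the second bound. Also, $v=\hat\sigma^2+(\hat\mu-\mu)^2$ and $\sigma\le1$ give $|\hat\sigma-\sqrt v|\le|\hat\mu-\mu|\le2.1x$. Hence $|\hat\sigma-\sigma|\le6.1x\le2\sqrt{10}\,x$, and (5) holds with $\zeta=\sqrt{10}\,x$.

Finally, $\mathbb Ee^{\chi/20}\le1+\int_0^\infty\frac12e^{t/2}\cdot4e^{-t}\,dt=5$. ∎

**Lemma 2.** If (5) holds, then $|\omega(q-\mu,\sigma)-\omega(q-\hat\mu,\hat\sigma)|\le2\zeta$ for every real $q$.

*Proof.* By (5), $|\hat\mu-\mu|\le\min\{\sigma,\hat\sigma\}\zeta+4\zeta^2$. Let $(\xi_1,\sigma_1)$ and $(\xi_2,\sigma_2)$ be the two arguments of $\omega$, in either order, and put $y=\omega(\xi_2,\sigma_2)$. Then
$$
\xi_1\le(\sigma_1+2\zeta)y+2y^2+\sigma_1\zeta+4\zeta^2\le\sigma_1(y+2\zeta)+2(y+2\zeta)^2.
$$
So $\omega(\xi_1,\sigma_1)\le y+2\zeta$. ∎

**Lemma 3.** With probability at least $1-\delta/3$, $\sum_b\bar\chi_b\le60D\ell L$.

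*Proof.* We follow the decoupling idea of [ZCLD24]. A *schedule* assigns to each batch a completion time in $\{1,\dots,K,\infty\}$. A *selection* assigns to each batch $b$ an episode $k(b)\le K$. There are at most $(K+1)^{2D\ell}$ pairs of a schedule and a selection. Fix one pair.

Define $\widetilde V^k$ by running the backward recursion of Algorithm 1 on the tapes. At each triple, use the largest batch whose scheduled completion time is less than $k$, if there is one. Then $\widetilde V^k_{h+1}$ depends only on the tapes of steps after $h$.

Conditionally on those tapes, the variables $\chi_b(\widetilde V^{k(b)}_{h+1})$ for the batches $b$ at step $h$ are independent, and Lemma 1 applies to each. Integrating out the tapes of steps $1,2,\dots,H$, in this order, gives
$$
\mathbb E\exp\Big(\frac1{20}\sum_b\chi_b\big(\widetilde V^{k(b)}_{h(b)+1}\big)\Big)\le5^{D\ell},
$$
where $h(b)$ is the step of $b$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$, the sum is at most
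$$
20\big[D\ell\log\big(5(K+1)^2\big)+\log(3/\delta)\big]\le60D\ell L
$$
for all pairs simultaneously. The realized schedule has $\widetilde V^k=V^k$. Choose the selection that attains each maximum $\bar\chi_b$. ∎

**Lemma 4.** Let $E_1,\dots,E_K\in[0,H/2]$ be adapted, with conditional means $W_k$. Each of the inequalities
$$
\sum_kW_k\le2\sum_kE_k+Ht,\qquad\sum_kE_k\le2\sum_kW_k+Ht
$$
fails with probability at most $e^{-t}$.

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence the exponentials of the partial sums of $\frac2H(W_k/2-E_k)$ and of $\frac2H(E_k-2W_k)$ are supermartingales. Apply Markov's inequality. ∎

### A.2 Proof of the Residual Bound (Theorem 2)

Write $\pi=\pi^Q$, $f=Q-Q^*$ and $g=V-V^*$. Both $f$ and $g$ take values in $[0,1]$. Expectations are over a trajectory of $\pi$, and $f_h,g_h,\xi_h,\sigma_h,\omega_h$ also denote the values of these functions along it. At each state, (1) gives
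$$
\kappa:=\lambda\,\mathrm{KL}(\pi\|\pi^*)=\langle\pi,f\rangle-g\ge0,\qquad\langle\pi,e^{-f/\lambda}\rangle=e^{-g/\lambda}.\tag{7}
$$
The definition of the residual gives
$$
P_hg_{h+1}=f_h-\xi_h,\qquad g_{H+1}=0.\tag{8}
$$
Put $X_0=\mathbb E\sum_h\xi_h^+$ and $X=\mathbb E\sum_hf_h\xi_h^+$. Recall that $\xi_h^+\le\sigma_h\omega_h+2\omega_h^2$.

**First bound.** By (3), (7) and (8),
$$
\mathrm{gap}(\pi)=\mathbb E\sum_h(f_h-g_h)=\mathbb E\sum_h\xi_h-\mathbb Eg_1\le X_0.
$$
Cauchy–Schwarz and Lemma 6 give
$$
X_0\le\sqrt{(1+4X_0)W}+2W\le\sqrt W+X_0/2+4W.
$$
Hence $X_0\le2\sqrt W+8W$.

**Second bound.** By (8) and Jensen's inequality, $P_hg_{h+1}^2\ge(f_h-\xi_h)^2\ge f_h^2-2f_h\xi_h^+$. Combining this with (3) and Lemma 5,
$$
2\lambda\,\mathrm{gap}(\pi)\le\mathbb E\sum_h(f_h^2-g_h^2)\le\mathbb E\sum_h(f_h^2-g_{h+1}^2)\le2X.\tag{9}
$$
Cauchy–Schwarz, $f\le1$ and Lemma 6 give
$$
X\le\sqrt{48XW}+2W\le X/2+26W.
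$$
Hence $\lambda\,\mathrm{gap}(\pi)\le X\le52W$. ∎

**Lemma 5.** At any state where $f\ge0$, we have $2\lambda\kappa\le\langle\pi,f^2\rangle-g^2$.

*Proof.* The function $\varphi(y)=(1+\log y)^2$ is convex on $(0,1]$, since $\varphi''(y)=-2\log y/y^2\ge0$. Apply Jensen's inequality to $e^{-f/\lambda}\in(0,1]$, whose mean under $\pi$ is $e^{-g/\lambda}$ by (7). This gives $\langle\pi,(\lambda-f)^2\rangle\ge(\lambda-g)^2$. Expand both sides and use $\kappa=\langle\pi,f\rangle-g$. ∎

**Lemma 6.** We have $\mathbb E\sum_h\sigma_h^2\le1+4X_0$ and $\mathbb E\sum_hf_h^2\sigma_h^2\le48X$.

*Proof.* Consider the predicted total reward before and after the action at step $h$:
$$
U_h=\sum_{j<h}R_j+V_h(s_h),\qquad Y_h=\sum_{j<h}R_j+Q_h(s_h,a_h).
$$
Both lie in $[0,2]$, and $U_{H+1}\le1$. Let $\mathbb E_h$ condition on the history through $s_h$, and let $\mathbb E'_h$ also condition on $a_h$.

By (2) with $p=\pi$, we have $\mathbb E_hY_h\ge U_h\ge0$. Under $\mathbb E'_h$, the variable $U_{h+1}$ has mean $Y_h-\xi_h$ and variance $\sigma_h^2$. Therefore
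$$
\mathbb E_hY_h^2\ge U_h^2,\qquad\mathbb E'_hU_{h+1}^2\ge Y_h^2+\sigma_h^2-4\xi_h^+.\tag{10}
$$
Taking expectations and summing over $h$ proves the first claim.

For the second claim, let $\psi(y)=8-y^2$, which lies in $[4,8]$ for $y\in[0,2]$. We track the potential $g_h^2/\psi(U_h)$. When the action is drawn, Cauchy–Schwarz, (7) and (10) give
$$
\mathbb E_h\frac{f_h^2}{\psi(Y_h)}\ge\frac{(\mathbb E_hf_h)^2}{\mathbb E_h\psi(Y_h)}\ge\frac{g_h^2}{\psi(U_h)}.\tag{11}
$$
For the transition, use the inequality $x^2/y\ge2tx-t^2y$, valid for $y>0$, with $t=f_h/\psi(Y_h)\in[f_h/8,f_h/4]$. By (8) and (10),
$$
\begin{aligned}
\mathbb E'_h\frac{g_{h+1}^2}{\psi(U_{h+1})}
&\ge2t(f_h-\xi_h)-t^2\big(\psi(Y_h)-\sigma_h^2+4\xi_h^+\big)\\
&\ge\frac{f_h^2}{\psi(Y_h)}+t^2\sigma_h^2-(2t+4t^2)\xi_h^+\\
&\ge\frac{f_h^2}{\psi(Y_h)}+\frac{f_h^2\sigma_h^2}{64}-\frac34f_h\xi_h^+.
\end{aligned}
$$
The last line uses $f_h\le1$. Combine this with (11), take expectations and sum over $h$. The potential starts nonnegative and ends at zero, so $\frac1{64}\mathbb E\sum_hf_h^2\sigma_h^2\le\frac34X$. ∎

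### A.3 Proof of the Sample Complexity Bound (Theorem 3)

By Section A.1, with probability at least $1-\delta$, every $Q^k$ is optimistic and (6) holds. Condition on such a run. At least half of the indices satisfy $W(Q^k)\le2\mathcal W/K$, so one of them is drawn with probability at least $1-2^{-m}\ge1-\delta$. Now condition on the drawn indices as well, and put $L'=L+\log m$.

Generate each candidate's fresh episodes from fresh tapes. Apply Lemma 1 to every candidate, triple and prefix of length at most $K$. With probability at least $1-\delta/3$, all these deviations are at most $10L'$. By Lemma 2, the true and empirical values of $\omega$ at a visited triple $x$ then differ by at most $\sqrt{40L'/n_x}$.

Let $\widetilde W_k$ be $\widehat W_k$ with the true values of $\omega$ in place of the empirical ones. It follows that each of $\widetilde W_k$ and $\widehat W_k$ is at most twice the other plus $80DL'/K$.

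Moreover, $\widetilde W_k$ is an average of $K$ independent variables in $[0,H/2]$ with mean $W(Q^k)$. By Lemma 4, outside a further event of probability at most $2me^{-L'}\le\delta/3$, all candidates satisfy
$$
\widehat W_k\le4W(Q^k)+82DL'/K,\qquad W(Q^k)\le4\widehat W_k+161DL'/K.
$$
The selected candidate therefore has energy $W\le(32\mathcal W+489DL')/K$. The assumption on $\varepsilon$ implies $D<2N$. So for $C$ large enough,
$$
W\le\frac{D}{104N}=\frac{\varepsilon(\varepsilon+\lambda)}{104}.
$$
If $\varepsilon\le\lambda$, then $52W/\lambda\le\varepsilon$. Otherwise $W\le\varepsilon^2/52$ and $\varepsilon<1$, so $2\sqrt W+8W\le\varepsilon$. Theorem 2 finishes the proof. ∎

### A.4 Proof of Proposition 1

Since $J(\pi^0)\ge0$, the gap is at most $1$. The constant function $Q\equiv1$ is optimistic and has $\pi^Q=\pi^0$. Its residuals satisfy $\xi_h\le0$ for $h<H$ and $\xi_H\le1$. Thus $X\le1$, and (9) gives $\mathrm{gap}(\pi^0)\le1/\lambda$.

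In the discounted case, put $H=1/(1-\gamma)$ and take $Q\equiv H\ge Q^*$. Then $f=1-r+\gamma Pg$, so
$$
f^2\le(\gamma Pg)^2+2(1-r)f\le\gamma Pg^2+2H.
$$
Summing (2) with discounting shows that the gap from any state is $\mathbb E\sum_{t\ge0}\gamma^t\kappa(s_t)$. By Lemma 5, $2\lambda$ times this quantity is at most
$$
\mathbb E\sum_{t\ge0}\gamma^t\big(\gamma g(s_{t+1})^2-g(s_t)^2+2H\big)\le2H^2.
$$
This proves the claim. ∎

### A.5 Proof of the Lower Bounds (Theorem 4)

**Instances.** There is a waiting state, a good absorbing state, a bad absorbing state, and $S-3$ decision states. Let $T=\lceil H/2\rceil$ and $H_0=H-T\ge H/3$.

An episode starts in the waiting state. At step $h<T$, whatever the action, it leaves with probability $1/(T-h)$ for a uniformly random decision state. Each episode thus visits exactly one of the
$$
M=(S-3)(T-1)\ge SH/16
$$
*nodes*, meaning pairs of a step in $\{2,\dots,T\}$ and a decision state. This node is uniformly distributed.

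Action $a$ at node $i$ leads to the good state with probability $1/2+\theta_{i,a}$, where $|\theta_{i,a}|\le1/4$, and to the bad state otherwise. The good state pays $1$ at steps $T+1,\dots,H$. All other rewards are zero. Hence $Q^*(i,a)=H_0(1/2+\theta_{i,a})$, and the optimal action distribution at node $i$ is $p_i^\theta(a)\propto e^{H_0\theta_{i,a}/\lambda}$.

For a given policy $\pi$, let $p_i$ be its action distribution conditional on reaching node $i$. This does not depend on $\theta$. By (3), convexity of KL, and the bound of KL from below by squared Hellinger distance,
$$
\mathrm{gap}(\pi)\ge\frac\lambda M\sum_i\mathrm{KL}(p_i\|p_i^\theta)\ge\frac\lambda M\sum_{i,a}\Big(\sqrt{p_i(a)}-\sqrt{p_i^\theta(a)}\Big)^2.\tag{12}
$$

A *paired* instance groups the actions at each node into $A'=\lfloor A/2\rfloor\ge A/3$ pairs. Pair $j$ at node $i$ has parameters $(\vartheta_{ij},-\vartheta_{ij})$, and a leftover action has parameter zero. Note that $MA'\ge D/48$. Our paired instances satisfy $H_0|\vartheta_{ij}|\le\lambda$, so the normalizing constant of $p_i^\theta$ is at most $A\cosh1\le2A$.

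**Part (a).** We may assume that exactly $K$ episodes are played. Put $\eta_0=u/(40H)$ and $\Delta=H_0\eta_0\ge u/120$. Then $\eta_0^2K\le D/1600$. We will twice use the fact that a variable $F\in[0,1]$ with mean at least $1/4$ satisfies $\mathbb P(F\ge1/8)\ge1/7$.

*Case 1: $\lambda\log A>\Delta/16$.* Take a paired instance with independent uniform $\vartheta_{ij}\in\{\pm\eta\}$, where $\eta=\min\{\eta_0,\lambda/H_0\}$. Guess the better action of each pair to be the one that $\hat\pi$ prefers, breaking ties by a fixed rule. Let $F$ be the fraction of wrong guesses.

Let $n_{ij}$ count the uses of pair $(i,j)$. By the chain rule, the KL divergence between the laws of the interaction before and after flipping $\vartheta_{ij}$ is at most $16\eta^2\mathbb E_\theta n_{ij}$. Pinsker's inequality, Jensen's inequality and $\sum n_{ij}\le K$ give
$$
\mathbb EF\ge\frac12\Big(1-\sqrt{8\eta^2K/(MA')}\Big)\ge\frac14.
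$$

Let $\alpha=H_0\eta/\lambda$. Within a pair, the square roots of the optimal probabilities differ by at least $2\sinh(\alpha/2)/\sqrt{2A}\ge\alpha/\sqrt{2A}$. A wrong guess therefore contributes at least $\alpha^2/(4A)$ to the last sum in (12). With probability at least $1/7$,
$$
\mathrm{gap}(\hat\pi)\ge\frac{\lambda\alpha^2F}{12}\ge\frac1{96}\min\{\Delta^2/\lambda,\ \lambda\}.
$$
This proves the claim, because $\lambda>u/(1920\log A)$ in this case.

*Case 2: $\lambda\log A\le\Delta/16$.* At each node, independently choose a uniformly random action $a_i$, and set $\theta_{i,a}=\eta_0\mathbf 1\{a=a_i\}$.

Fix node $i$ and the parameters at all other nodes. Let $\mathbb E_0$ refer to the instance with $\theta_{i,\cdot}=0$, and let $n_{i,a}$ count the uses of action $a$ at node $i$. The KL divergence of the interaction law on this instance from the law on the instance with $a_i=a$ is at most $4\eta_0^2\mathbb E_0n_{i,a}$. Also $\sum_a\mathbb E_0n_{i,a}=K/M$. Pinsker's and Jensen's inequalities give
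$$
\mathbb E\,p_i(a_i)\le\frac1A+\sqrt{\frac{2\eta_0^2K}{MA}}\le\frac34.
$$
So $F=1-\frac1M\sum_ip_i(a_i)$ has mean at least $1/4$.

Since $V^*(i)\ge H_0/2+\Delta-\lambda\log A$, identity (2) gives
$$
\lambda\,\mathrm{KL}(p_i\|p_i^\theta)\ge\Delta(1-p_i(a_i))-\lambda\log A.
$$
By (12), with probability at least $1/7$, the gap is at least $\Delta/8-\lambda\log A\ge\Delta/16$. This is at least both $u/1920$ and $\lambda\log2$, which proves the claim.

**Part (b).** Let $\eta=\min\{1/4,\lambda/H_0\}$. Take a paired instance with independent $\vartheta_{ij}$, each with density proportional to $(\eta^2-x^2)^2$ on $[-\eta,\eta]$. This density has Fisher information $10/\eta^2$.

We first turn a policy into an estimator. Fix a pair, and put $\alpha=H_0\vartheta_{ij}/\lambda\in[-1,1]$. The square roots of its two optimal probabilities form a vector in the positive quadrant, of length at least $A^{-1/2}$. With a suitable order of the coordinates, its angle is $\arctan e^\alpha$. The derivative of this angle in $\alpha$ is $1/(2\cosh\alpha)\ge1/4$.

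Form the corresponding vector for the learner's policy, giving it angle zero if it vanishes. Let $\hat\alpha\in[-1,1]$ be the parameter whose angle is closest to that vector's angle, and put $\hat\vartheta_{ij}=\lambda\hat\alpha/H_0$. The angle $\phi\in[0,\pi/2]$ between the two vectors is at least $|\hat\alpha-\alpha|/4$. Their distance is therefore at least $A^{-1/2}\sin\phi\ge A^{-1/2}|\hat\alpha-\alpha|/8$. By (12), the policy's gap is at least
$$
\frac{H_0^2}{192\lambda}\cdot\frac1{MA'}\sum_{i,j}(\hat\vartheta_{ij}-\vartheta_{ij})^2.\tag{13}
$$

We use the van Trees inequality [GL95]. It applies to a smooth model with Fisher information $I(\vartheta)$ and an absolutely continuous prior density that vanishes at its endpoints and has Fisher information $I_0$. Every estimator then has Bayes squared error at least $1/(\mathbb EI(\vartheta)+I_0)$.

Condition on all parameters other than $\vartheta_{ij}$. The likelihood of $k$ episodes is a polynomial in $\vartheta_{ij}$, positive on $[-\eta,\eta]$, times a factor that does not depend on $\vartheta_{ij}$. The score is a sum of martingale differences, one for each use of the pair. Each has conditional variance $1/(1/4-\vartheta_{ij}^2)\le16/3$.

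Apply the inequality, and use Jensen's inequality to average over the other parameters and over the pairs. After $k$ episodes, the average in (13) has expectation at least
$$
\Big(\frac{16k}{3MA'}+\frac{10}{\eta^2}\Big)^{-1}\ge\frac{D}{256\,(k+D/\eta^2)}.
$$
The sum of these terms over $k=0,\dots,K-1$ is at least $\frac D{256}\log(1+K\eta^2/D)$. Now use $\eta\ge\frac14\min\{1,\lambda/H\}$ and $\log(1+x/16)\ge\frac1{16}\log(1+x)$. This proves the bound on average over the prior, and hence for some instance. ∎

### A.6 Proof of Corollary 1

For the upper bound on regret, take $B=H$ and $\delta=1/(KH)$. If $K\le\mathcal W$, play $\pi^0$ throughout and apply Proposition 1. In this case $u$ is within logarithmic factors of $H$. If $K>\mathcal W$, apply Theorem 1 and use $\mathcal W\le\sqrt{K\mathcal W}$.

On the failure event of Theorem 1, we still have $|f|\le B$, and the identities (7) still hold. These and Hoeffding's lemma give $\kappa\le\min\{2B,B^2/(2\lambda)\}$ at each step. By the choice of $\delta$, the failure event adds at most this amount to the expected regret, and this is at most $2K\min\{u,u^2/\lambda\}$.

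For the lower bound on regret, apply Theorem 4(a) to each of $\pi^1,\dots,\pi^K$ under the same prior and sum the expected gaps.

The upper bound on sample complexity is Theorem 3. For the lower bound, suppose that
$$
K\le\frac{c'SAH^3}{\varepsilon(\varepsilon+\lambda)\log^2A}.
$$
Together with the assumption on $\varepsilon$, this gives $u^2\ge\varepsilon(\varepsilon+\lambda)\log^2A/c'$. For $c'$ small enough, the bound in Theorem 4(a) exceeds $\varepsilon$. On some instance the learner then fails with probability at least $1/7>1/10$. ∎
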